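# Topological Fairness Is Complete for Support-Only Finite-Memory Control of Nonsingular Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological fairness, introduced by Nazeri, Abate, Schmuck and Soudjani, replaces the random disturbance of a continuous-state system by an adversary that must keep visiting every basic open set that keeps being available. A controller that defeats this adversary wins almost surely. The converse fails for a fixed noise distribution. This leaves open how much is lost through fairness and how much through not knowing the distribution.

We show that, for deterministic finite-memory controllers, fairness itself loses nothing. We consider systems on $\mathbb R^n$ with finitely many inputs, additive noise with bounded convex support, and nonsingular dynamics that are continuous off a closed null set. The adversary is barred from a null set of boundary moves. For every $\omega$-regular objective over regions with null boundaries, a state is fair winning *if and only if* one such controller wins from it almost surely under all noise densities that are positive on the support and vary continuously with the nominal successor. The equivalence persists when the density is known exactly on an arbitrarily large bounded region.

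In the same setting, three infinitary proof rules characterize the fair winning domain, and one Borel strategy, memoryless on the product with the specification automaton, wins on all of it. No bound on the state or the safe set, no o-minimality and no termination hypothesis is needed.

## 1 Introduction

A control designer often knows which disturbances can occur without knowing how likely they are. For *finite-state* systems this is enough to decide almost-sure questions, because a random choice can be replaced by a fair one without changing the winning domain of a parity objective [2–5].

For *continuous-state* systems, Nazeri et al. [1] recently proposed *topological fairness*: a rational ball that infinitely often lies among the possible successors must be entered infinitely often. They prove that this holds almost surely, so fair winning implies almost-sure winning. They also exhibit a random walk whose drift carries it to a target that a fair adversary avoids, and conclude that the fair model is sound but incomplete.

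That example compares the fair model with a probabilistic model that knows the distribution. No method that uses only the support can match such a model. It remains possible that a better fairness notion, or an entirely different method, certifies more states from the same information. We therefore ask:

> *Does topological fairness capture everything that a controller can guarantee from the support alone?*

For finite-memory control of regular systems, it does.

**Contribution.** Our systems have finitely many inputs, bounded convex additive noise, and piecewise continuous, nonsingular dynamics (Assumption 2.2). The class includes sampled smooth differential equations, piecewise affine systems with invertible matrices, and the three case studies of [1]. We play the fair game on the product with a parity automaton and remove a null set of moves (Remark 2.5).

Our main result, Theorem 3.1, is the identity
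$$
\mathrm{Win}^{\mathrm f}(\varphi)=\bigl\{x_0 \;\big|\; \exists\text{ finite-memory }\rho\ \ \forall\text{ laws }K:\ \mathbb P^{\rho,K}_{x_0}(\varphi)=1\bigr\}
$$
for $\omega$-regular $\varphi$. A *law* assigns to each nominal successor a noise density with the given support, continuously in total variation. Outside the fair winning domain, we defeat any given deterministic finite-memory controller by one time-invariant law. This law observes neither the controller's memory nor the automaton state, and it agrees with any prescribed law on any prescribed bounded set. Thus, for these controllers, the incompleteness found in [1] comes entirely from the behavior of the noise at infinity.

Our second result, Theorem 4.1, solves the fair game for the same class of systems. The fixed point of [1] treats reach-avoid objectives with a bounded safe set, o-minimal data and a terminating iteration, and it is unsound without boundedness. We give three rules that are sound and complete for all $\omega$-regular objectives without these hypotheses. They yield a Borel memoryless strategy. The rules are infinitary, and we claim no decision procedure.

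**Related work.** The closest precursor of Theorem 3.1 is due to van Glabbeek and Höfner [6, Section 11]. For liveness properties of countably branching transition systems, they show that strong transition fairness agrees with almost-sure satisfaction under all assignments of positive probabilities. There, no controller is present and each transition can be weighted separately. Here, a single fair play has probability zero, controllers may be discontinuous, and the law must be continuous.

For continuous state spaces, Majumdar et al. [7] show that kernels with equal supports can differ in their almost-sure behavior. The support-based abstractions of [7, 8] give inner and outer approximations of the winning domain. The complete supermartingale certificates of [9] concern a known law.

Our pair rule is a game version of the helpful-directions rule [10] and of Rabin measures [11]. The layering in Lemma 4.5 follows Zielonka [13], and the construction of a play by shrinking arenas is modeled on Davis [14]. Memoryless strategies on abstract graphs are known for Rabin conditions [12] and have been studied for infinitely many priorities and for countable unions [15–17]. We claim no novelty for positionality on abstract graphs. What we need in addition is a Borel strategy and a decomposition into open sets with null boundaries, since these connect fairness to probability.

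## 2 Preliminaries

We write $\lambda$ for Lebesgue measure, and *null* refers to $\lambda$. Balls are open. A *basis ball* has a rational center and a positive rational radius. We use the Lebesgue density theorem, Lévy's zero–one law and Lévy's conditional Borel–Cantelli lemma; see [19] for the latter two.

**Definition 2.1 (System and Objective).** A system consists of a finite input set $\mathcal U$, a Borel map $f:\mathbb R^n\times\mathcal U\to\mathbb R^n$, and a nonempty, bounded, open, convex set $\mathcal W\subset\mathbb R^n$. It evolves by
$$z_k=f(x_k,u_k),\qquad x_{k+1}\in z_k+\mathcal W .$$
We call the nominal successor $z_k$ the *center*.

An $\omega$-regular objective $\varphi$ is given by a finite-valued Borel labeling $L$ of $\mathbb R^n$ and a deterministic parity automaton $(Q,q_{\rm in},\delta,c)$. Set $q_{-1}=q_{\rm in}$ and $q_k=\delta(q_{k-1},L(x_k))$. A trajectory satisfies $\varphi$ if the largest priority $c(q_k)$ that occurs infinitely often is even.

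**Assumption 2.2 (Regularity).** There is an open set $X\subseteq\mathbb R^n$ with null complement such that:

1. on $X$, the labeling $L$ is locally constant and every $f(\cdot,u)$ is continuous;
2. every $f(\cdot,u)$ is *nonsingular*, that is, preimages of null sets are null.

The second condition holds if $f(\cdot,u)$ is $C^1$ on $X$ with almost everywhere invertible Jacobian. The assumption is in force throughout, except in Example 3.6.

**Definition 2.3 (Law).** A *law* is a family $K=(K_z)_{z\in\mathbb R^n}$ of probability measures such that $K_z$ is equivalent to Lebesgue measure on $z+\mathcal W$, and $z\mapsto K_z$ is continuous in total variation. Under $K$, the state $x_{k+1}$ is drawn from $K_{z_k}$.

The i.i.d. model of [1] is the case $K_z=\mu(\cdot-z)$. It is a law because translation is continuous in $L^1$.

A *strategy* is a Borel map from finite state sequences to inputs, so all strategies are deterministic. It has *finite memory* if
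$$(m_k,u_k)=\gamma(m_{k-1},x_k)$$
for a finite set $M$, a fixed $m_{-1}\in M$ and a Borel map $\gamma$. The *configurations* $s_k=(m_k,z_k)$ then form a Markov chain under every law. A strategy is *memoryless* if $u_k$ depends only on $(q_{k-1},x_k)$. We write $\mathbb P^{\rho,K}_{x_0}$ for the measure induced on trajectories.

**Definition 2.4 (Fair Game).** Player 0 owns the vertices $(q,x)\in V_0=Q\times X$, and Player 1 owns the vertices $\langle q,z\rangle\in V_1=Q\times\mathbb R^n$. Both have priority $c(q)$. Let $V$ be the topological disjoint union of $V_0$ and $V_1$. The moves are
$$
(q,x)\to\langle\delta(q,L(x)),f(x,u)\rangle\quad(u\in\mathcal U),\qquad
\langle q,z\rangle\to(q,x)\quad(x\in(z+\mathcal W)\cap X).
$$
For a basis ball $B$, we say that $(q,B)$ is *enabled* at $\langle q,z\rangle$ if $B\subseteq z+\mathcal W$. It is *served* if it is enabled and Player 1 moves into $B$. A play is *fair* if every $(q,B)$ that is enabled infinitely often is served infinitely often.

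The *fair winning domain* $\mathrm{Win}^{\mathrm f}(\varphi)$ consists of the $x_0\in X$ for which some strategy makes every fair play from $(q_{\rm in},x_0)$ satisfy $\varphi$.

**Remark 2.5 (Conventions).** This is the fairness notion of [1] with two adjustments. First, it is imposed on the product with the automaton, which makes no difference for reach-avoid objectives. Second, Player 1 may use neither the boundary of $\mathcal W$ nor the complement of $X$. Both sets are null. Without such a convention, a single unsafe point could defeat a controller that wins almost surely under every law.

## 3 Completeness of Topological Fairness

### 3.1 The Fair Winning Domain as a Probabilistic Domain

**Theorem 3.1 (Completeness).** *Let Assumption 2.2 hold, and let $\varphi$ be $\omega$-regular. Fix a law $K^\circ$ and a compact set $C\subset\mathbb R^n$. For $x_0\in X$, the following are equivalent.*

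- *(a) $x_0\in\mathrm{Win}^{\mathrm f}(\varphi)$.*
- *(b) Some finite-memory strategy satisfies $\varphi$ almost surely from $x_0$ under every law.*
- *(c) Some finite-memory strategy satisfies $\varphi$ almost surely from $x_0$ under every law $K$ with $K_z=K^\circ_z$ for all $z\in C$.*

*Moreover, one memoryless strategy witnesses (a) and (b) for all $x_0\in\mathrm{Win}^{\mathrm f}(\varphi)$.*

Section 4 constructs the memoryless strategy, and Section 5 constructs the laws that prove (c)⇒(a). Since (b) does not mention the automaton, the fair winning domain does not depend on which automaton is used. Two further consequences follow.

**Corollary 3.2 (Stronger Assumptions Gain Nothing).** *Under Assumption 2.2, let $\mathcal F$ be a set of trajectories from $x_0\in X$ that has probability one under every law and every finite-memory strategy. If a finite-memory strategy satisfies $\varphi$ on all its trajectories in $\mathcal F$, then $x_0\in\mathrm{Win}^{\mathrm f}(\varphi)$.*

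*Proof.* The strategy witnesses (b). ∎

**Corollary 3.3 (A Single Law).** *Under Assumption 2.2, suppose that the centers reachable from $x_0\in X$ are bounded, or that $\varphi$ is a reach-avoid objective whose target lies in a bounded safe set. Let $K^\circ$ be any law. Then $x_0\in\mathrm{Win}^{\mathrm f}(\varphi)$ if and only if some finite-memory strategy wins almost surely under $K^\circ$.*

*Proof.* For large $C$, the probability of $\varphi$ depends only on the law on $C$. In the first case no center leaves $C$. In the second, a center outside $C$ has only unsafe successors. Apply (a)⇔(c). ∎

### 3.2 Role of the Hypotheses

Theorem 3.1 fails if only i.i.d. laws are admitted, if infinite memory is allowed, or if nonsingularity is dropped.

**Example 3.4 (I.i.d. Laws).** We adapt the unbounded example of [1]. Let $\mathcal W=(-1,1)^2$ and $f(a,b)=(a+3,b/2)$, with a single input. The goal is to reach $\{b>0\}$ from $(0,-1)$. We always have $|b|<2$, so two consecutive disturbances with second coordinate above $1/2$ achieve the goal. This happens almost surely under every i.i.d. law. The play with zero disturbance misses the goal, and it is fair because it enables each ball only finitely often.

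**Example 3.5 (Infinite Memory).** The mechanism is the summable-risk strategy known from countable MDPs [18]. Let $\mathcal W=(-1,1)$ and $x_0=9$. The dynamics are as follows.

| Region | $f(x,\mathsf{wait})$ | $f(x,\mathsf{try})$ |
|---|---|---|
| hub, $x>5$ | $5+x/2$ | $\lvert x-10\rvert-2$ |
| ramp, $-1<x<0$ | $2x$ | $2x$ |
| success, $x\le-1$, or failure, $0\le x\le5$ | $10+x/10$ | $10+x/10$ |

The objective asks for infinitely many successes and finitely many failures. All reachable centers lie in $[-2,0]\cup[9,11]$.

Let the controller make its $j$-th try only when $|x-10|<2^{-j}$. Fix any law. By compactness, each wait ends almost surely, and the ramp has probability at most some $\theta<1$ from every center in $[-2,0]$. The $j$-th try gives $x+1<2^{-j}$, and a ramp step at most doubles $x+1$. Failure therefore needs $j$ consecutive ramp states and has probability at most $\theta^j$. By Borel–Cantelli, this strategy wins almost surely under every law.

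Now fix a finite-memory strategy and a law. Let $a(s)$ and $b(s)$ be the probabilities, from configuration $s$, of a future try at the hub and of a future failure. Both are continuous in the center. A try from $x\ne10$ fails with positive probability, so $a(s)>0$ implies $b(s)>0$. If the strategy won almost surely, Lévy's law would give $a(s_k)\to1$ and $b(s_k)\to0$. A limit configuration would then have $a=1$ and $b=0$, which is impossible. By Theorem 3.1, $x_0$ is not fair winning.

**Example 3.6 (Singular Dynamics).** Let $F\subset[9.5,10.5]$ be closed, nowhere dense and of positive measure. Take $\mathcal W=(-1,1)$, $f(x,\mathsf{wait})=10$ and $f(x,\mathsf{exit})=\operatorname{dist}(x,F)$. The goal is to reach $[-1,1]$ from $x_0=9$ while staying in $[8,12]$ until then.

Exiting exactly on $F$ wins almost surely under every law. A fair environment can serve all balls at points outside $F$, using the round-robin rule of [1]. It answers any exit by an unsafe state slightly above $1$. So $x_0$ is not fair winning.

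## 4 Synthesis on Unbounded State Spaces

### 4.1 Predecessor Operators and Proof Rules

For $Y\subseteq V$, define
$$
\mathrm{Cpre}(Y)=\{v\in V_0:\text{some successor is in }Y\}\cup\{v\in V_1:\text{all successors are in }Y\},
$$
and let $\mathrm{Epre}(Y)=V\setminus\mathrm{Cpre}(V\setminus Y)$ be the dual operator for the environment.

For a basis ball $B$, put $E_B=\{z:B\subseteq z+\mathcal W\}$. This set is bounded and convex. It is also closed: if $z_i\in E_B$ converge to $z$ and $b\in B$, then $b+z_i-z\in B\subseteq z_i+\mathcal W$ for large $i$, so $b\in z+\mathcal W$.

We use the following countable family of *pairs* $(R,S)$.

- For each $(q,B)$, take $R=\{q\}\times E_B\subseteq V_1$ and $S=\{q\}\times(B\cap X)\subseteq V_0$.
- For each even $p$, let $R$ contain the vertices of priority $p$, and $S$ those of larger priority.

Call a play *won* if, for some pair, it visits $R$ infinitely often and $S$ finitely often. A won play is unfair or satisfies $\varphi$.

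Let $\rhd$ be the smallest relation between Borel subsets of $V$ that is closed under three rules.

- **Step.** If $D\subseteq\mathrm{Cpre}(T)$, then $D\rhd T$.
- **Chain.** If $\xi$ is a countable ordinal and $D_\alpha\rhd T\cup\bigcup_{\beta<\alpha}D_\beta$ for all $\alpha<\xi$, then $\bigcup_{\alpha<\xi}D_\alpha\rhd T$.
- **Pair.** If, for some pair $(R,S)$,
$$D\cap S=\emptyset,\qquad D\cap R\subseteq\mathrm{Cpre}(D\cup T),\qquad D\setminus R\ \rhd\ T\cup(D\cap R),$$
then $D\rhd T$.

Informally, $D\rhd T$ says that Player 0 can keep the play in $D$ until it reaches $T$, and wins if it never does. By induction, $D\rhd T$ is preserved when $T$ is enlarged.

**Theorem 4.1 (Exact Synthesis).** *Under Assumption 2.2 there is a largest set $D^*$ with $D^*\rhd\emptyset$. It is closed in $V$, has null boundary, and satisfies*
$$\mathrm{Win}^{\mathrm f}(\varphi)=\{x_0\in X:(q_{\rm in},x_0)\in D^*\}.$$
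*One memoryless strategy wins all fair plays from all these states.*

We first extract strategies from derivations. We then show that, where the rules derive nothing, the environment has enough freedom to build a fair losing play.

### 4.2 Soundness

**Lemma 4.2.** *If $D\rhd T$, there is a Borel memoryless strategy on $D\cap V_0$ under which every move from $D$ ends in $D\cup T$, and every infinite play in $D\setminus T$ is won.*

*Proof.* We use induction on the derivation. For Step, choose the first input that leads into $T$.

For Chain, use at $v$ the strategy of the least $\alpha$ with $v\in D_\alpha$. This strategy is Borel because $\xi$ is countable. Along a play that avoids $T$, the index never increases. It is therefore eventually constant, and the induction hypothesis applies to a suffix.

For Pair, choose on $D\cap R$ the first input that leads into $D\cup T$, and use the given strategy on $D\setminus R$. A play in $D\setminus T$ never visits $S$. Either it visits $R$ infinitely often, or the induction hypothesis applies to a suffix. ∎

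### 4.3 Completeness

Call a subset of $V$ *tame* if it is open and has null boundary. Tame sets are closed under finite unions and intersections. For every pair, $S$ and $V\setminus R$ are tame.

A *frame* $(A,O)$ consists of tame sets $A\subseteq O$. The environment aims to stay in $O$ and is content to reach $A$. For a given frame, put
$$\Phi(Y)=A\cup(O\cap\mathrm{Epre}(Y)).$$

**Lemma 4.3 (Regularization).** *The operator $\mathrm{Epre}$ preserves open sets and Borel sets. For every frame and every $Y\subseteq V$, the set $\Phi(\Phi(Y))$ is tame.*

*Proof.* Each section of $\mathrm{Epre}(Y)\cap V_1$ has the form $G=H-\mathcal W$ with $H\subseteq\mathbb R^n$, and so is open. A point $z\in\partial G$ lies in $y-\overline{\mathcal W}$ for some $y\in\overline H$, and $y-\mathcal W\subseteq G$. By convexity, $y-\mathcal W$ has positive lower density at $z$. Hence $\partial G$ contains no density point of itself and is null. So $\mathrm{Epre}(Y)\cap V_1$ is tame for every $Y$.

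The set $\mathrm{Epre}(Y)\cap V_0$ is a finite intersection of preimages of $Y\cap V_1$ under continuous nonsingular maps. It is therefore open, Borel or tame whenever $Y\cap V_1$ is. One application of $\Phi$ makes the $V_1$-part tame, and a second makes both parts tame. ∎

A *dominion* of $(A,O)$ is a set $D\subseteq O\setminus A$ with $D\rhd V\setminus O$. The frame is *hostile* if its only dominion is empty. By Step, a hostile frame satisfies
$$O\setminus A\subseteq\mathrm{Epre}(O).\tag{1}$$

**Lemma 4.4 (Largest Dominion).** *Every frame $(A,O)$ has a largest dominion $D$, and $(A,O\setminus D)$ is a hostile frame.*

*Proof.* By Chain, countable unions of dominions are dominions. For a dominion $D$, let
$$D^+=O\setminus\Phi(O\setminus D)=(O\setminus A)\cap\mathrm{Cpre}(D\cup(V\setminus O)).$$
This set contains $D$ by Lemma 4.2, and it is a dominion by Step and Chain. By Lemma 4.3, $O\setminus D^{++}$ is tame.

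If there were no largest dominion, transfinite recursion would give a strictly increasing sequence $(D_\alpha)_{\alpha<\omega_1}$ with every $O\setminus D_\alpha$ open. For each $\alpha$, some basic open set would lie in $O\setminus D_\alpha$ but not in $O\setminus D_{\alpha+1}$. These basic sets would be distinct, contradicting second countability.

The largest dominion satisfies $D=D^{++}$, so $O\setminus D$ is tame. If $D'$ is a dominion of $(A,O\setminus D)$, Chain makes $D\cup D'$ a dominion of $(A,O)$. Hence $D'=\emptyset$. ∎

**Lemma 4.5 (Layering).** *Let $(A,O)$ be hostile, and let $(R,S)$ be a pair with $S\cap O\subseteq A$. Then $O\setminus A$ has a well-ordered partition into layers with the following property. For each layer, the union $A'$ of $A$ and all earlier layers is open, and either*

1. *the layer is contained in $\mathrm{Epre}(A')$; or*
2. *the layer avoids $R$ and equals $O'\setminus A'$ for a hostile frame $(A',O')$.*

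*Proof.* Suppose that the layers built so far give an open set $A'$ and leave $G=O\setminus A'$ nonempty. If $G\cap\mathrm{Epre}(A')\ne\emptyset$, take this set as the next layer.

Otherwise $O\cap\mathrm{Epre}(A')\subseteq A'$. Every earlier layer lies in $\mathrm{Epre}(A')$, by construction or by (1). Hence $A'=\Phi(A')$, and $A'$ is tame by Lemma 4.3.

Let $O''=A'\cup(O\setminus R)$, and let $D$ be the largest dominion of $(A',O'')$. Suppose that $D=G\setminus R$. Then
$$G\cap S=\emptyset,\qquad G\subseteq\mathrm{Cpre}(G\cup(V\setminus O)),\qquad G\setminus R\ \rhd\ (V\setminus O)\cup(G\cap R).$$
By Pair, $G$ is a dominion of $(A,O)$, contrary to hostility. So $O'=O''\setminus D$ strictly contains $A'$, and $O'\setminus A'$ is a layer of the second kind.

In both cases the enlarged union is open. Openness also passes to limit steps. Layers are nonempty, so the recursion exhausts $O$. ∎

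Fix a strategy $\rho$, a state $x_0\in X$ and a dense set $P\subseteq X$. A *history* is a finite play from $(q_{\rm in},x_0)$ in which Player 0 follows $\rho$ and Player 1 chooses states in $P$.

Consider a history $h$ and a hostile frame $(A,O)$. A *continuation* of $(h,A,O)$ is a history that extends $h$ by zero or more vertices of $O$. The triple is a *stage* if every continuation ends in $O\setminus A$. A stage $(h',A',O')$ *refines* it if $h'$ is a continuation and $O'\subseteq O$.

Refinement can only shrink the set of continuations, and replacing $h$ by a continuation is a refinement. By (1), the move of $\rho$ always extends a continuation that ends in $V_0$. A continuation that ends in $V_1$ can also be extended, since $O$ is open and $P$ is dense.

**Lemma 4.6 (Avoidance).** *Let $(R,S)$ be a pair. If no continuation of a stage ends in $S$, then the stage has a refinement none of whose continuations ends in $R$.*

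*Proof.* Replace $A$ by $A\cup(S\cap O)$. The triple remains a stage, so Lemma 4.5 applies. Choose a continuation $h'$ that ends in the earliest possible layer, and let $A'$ be as in that lemma. No continuation ends in $A'$.

If the layer were of the first kind, one more step would reach the open set $A'$. It is therefore of the second kind, and $(h',A',O')$ is the required refinement. ∎

*Proof of Theorem 4.1.* Let $D^*$ be the largest dominion of $(\emptyset,V)$. Its complement is tame, and Lemma 4.2 gives a memoryless strategy that wins all fair plays from it.

Let $v_0=(q_{\rm in},x_0)\notin D^*$. Fix any strategy and take $P=X$. Then $(v_0,\emptyset,V\setminus D^*)$ is a stage, which we call *initial*. List the pairs so that each occurs infinitely often. For each entry, extend the history by one vertex and then refine the stage as follows.

- For a priority pair, pass to a continuation that ends in $S$, if there is one. Otherwise apply Lemma 4.6.
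- For the pair of $(q,B)$, apply Lemma 4.6 if $S\cap O=\emptyset$. If $S\cap O\neq\emptyset$ and some continuation ends in $R$, pass to it and serve $(q,B)$ by moving into $S\cap O$. In the remaining case $R$ is already unreachable.

The histories converge to a play. For each priority pair, it visits $R$ finitely often or $S$ infinitely often, so it violates $\varphi$. Each $(q,B)$ is enabled finitely often or served infinitely often, so the play is fair. ∎

## 5 From Fair Plays to Disturbance Laws

**Theorem 5.1 (A Defeating Law).** *Let Assumption 2.2 hold. Let $x_0\in X\setminus\mathrm{Win}^{\mathrm f}(\varphi)$, let $\rho$ have finite memory, let $K^\circ$ be a law, and let $C$ be compact. There is a law $K$ that agrees with $K^\circ$ on $C$ and satisfies $\mathbb P^{\rho,K}_{x_0}(\varphi)<1$.*

An arbitrary fair play can take unlikely steps again and again in a bounded region, which a fixed law may be unable to imitate. We first show that the environment can win in one of two simpler ways. It can escape to infinity, or it can enter a closed set in which the top priority is odd and always reachable. We then construct a law for each case.

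### 5.1 Typical Runs

Enlarge the memory of $\rho$ so that $m$ determines the automaton state $q(m)$. Configurations then have priorities. If $s=(m,z)$ and $\gamma(m,x)=(m',u)$, write
$$s\cdot x=(m',f(x,u)).$$
This does not depend on $z$. Let $s_{\rm in}$ be the first configuration, which is determined by $x_0$.

Let $[x]$ be the set of points $x'$ with $\gamma(\cdot,x')=\gamma(\cdot,x)$. These sets form a finite Borel partition. Call $x$ *typical* if $x\in X$ and $x$ is a density point of $[x]$. Almost every point is typical.

A *run* is a finite or infinite sequence $s_0,x_1,s_1,x_2,\dots$ in which $s_i=(m_i,z_i)=s_{i-1}\cdot x_i$ and each $x_i\in z_{i-1}+\mathcal W$ is typical. We write $u_i$ for the input used at $x_i$.

**Lemma 5.2 (Perturbation).** *For every run there are arbitrarily small balls $N_i\subseteq X$, centered at $x_i$, with the following properties.*

1. *Every choice of typical $x_i'\in N_i\cap[x_i]$ gives a run from $s_0$ with the same memories and inputs, and with $|z_i'-z_i|\le1$.*
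2. *For every law and every finite prefix, the process from $s_0$ makes such choices with positive probability.*
3. *Given a finite set $\Gamma$, the choice can be made* fresh*: $f(x_i',u)\notin\Gamma\cup\{z_0',\dots,z_{i-1}'\}$ for all $i\ge1$ and all $u\in\mathcal U$.*

*Proof.* The condition $x_{i+1}\in f(x_i,u_i)+\mathcal W$ is open in $(x_i,x_{i+1})$, and each point occurs in at most two such conditions. This gives (1). The sets $N_i\cap[x_i]$ have positive measure, which gives (2). For (3), choose the points in order. By nonsingularity, each has to avoid only a null set. ∎

### 5.2 Escape or Trap

A *$p$-trap* is a closed set $\mathcal T$ of configurations of priority at most $p$ such that every run from $\mathcal T$ stays in $\mathcal T$, and from each $s\in\mathcal T$ some nonempty run ends in priority $p$.

**Proposition 5.3.** *Under the hypotheses of Theorem 5.1, there is an odd $p$ for which one of the following holds.*

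- *(E) Some infinite run from $s_{\rm in}$ has $|z_k|\to\infty$ and largest recurring priority $p$.*
- *(T) Some finite run from $s_{\rm in}$ ends in a $p$-trap.*

*Proof.* Use the stages of Section 4.3, with $P$ the set of typical points. The *height* of a stage is the largest priority at which a continuation ends. Among the refinements of the initial stage, choose $\tau$ of least height $p$. Every refinement of $\tau$ has height $p$. Moreover $p$ is odd, since otherwise Lemma 4.6 would lower the height.

Call a stage $(h,A,O)$ *sealed* if, whenever a continuation ends at $\langle q,z\rangle$, we have $(q,x)\in O$ for almost every $x\in z+\mathcal W$.

**Some refinement of $\tau$ is sealed.** Let $\mathcal T_0$ be the set of configurations reached by its continuations that end in $V_1$. Let $\mathcal T$ be the closure of $\mathcal T_0$. Priorities in $\mathcal T$ are at most $p$. From each member of $\mathcal T_0$ some run reaches priority $p$, because all refinements have height $p$.

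Let $s=(m,z)\in\mathcal T$, and let $x\in z+\mathcal W$ be typical. Choose $(m,z')\in\mathcal T_0$ with $x\in z'+\mathcal W$. Since the stage is sealed, there are typical $x'\in[x]$ arbitrarily close to $x$ with $(q(m),x')\in O$. These satisfy $s\cdot x'\in\mathcal T_0$. Letting $x'\to x$ gives $s\cdot x\in\mathcal T$. Fixing one such $x'\in z+\mathcal W$ gives a nonempty run from $s$ into $\mathcal T_0$ and on to priority $p$. Hence (T) holds.

**No refinement of $\tau$ is sealed.** Let $N$ be a ball. A stage *excludes* $(m,N)$ if no continuation ends in a configuration $(m,z)$ with $N\subseteq z+\mathcal W$. Exclusion persists under refinement and under enlarging $N$. We say that $(m,N)$ *leaks* if $\{x\in N:(q(m),x)\notin O\}$ has positive measure.

*Claim 1. If $(m,N)$ leaks, some refinement excludes it.*

Since $O$ is tame and $X$ is open with null complement, $N$ contains a basis ball $B$ such that $\{q(m)\}\times B$ misses $O\cap V_0$. Apply Lemma 4.6 to the pair of $(q(m),B)$.

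*Claim 2. For every memory $m_0$ and basis ball $B$, every refinement of $\tau$ can be refined to exclude $(m_0,B)$.*

We may assume that $(m_0,B)$ is not excluded and, by Claim 1, that it does not leak. Some continuation then reaches $(m_0,z_0)$ with $B\subseteq z_0+\mathcal W$ and moves to a typical $x_1\in B$. The resulting stage is not sealed. So it continues along a run
$$(m_0,z_0),x_1,\dots,x_r,(m_r,z_r)$$
such that $(m_r,N_{r+1})$ leaks for some ball with $\overline{N_{r+1}}\subseteq z_r+\mathcal W$.

Working backward, use continuity to choose balls $N_i\ni x_i$ such that $N_1\subseteq B$ and
$$\overline{N_i}\subseteq X\cap(z_{i-1}+\mathcal W),\qquad N_{i+1}\subseteq f(x,u_i)+\mathcal W\quad\text{for all }x\in N_i.$$
By Claim 1, we can exclude $(m_r,N_{r+1})$.

Suppose that the current stage $(h,A,O)$ excludes $(m_i,N_{i+1})$ but not $(m_{i-1},N_i)$. Then every typical $x\in N_i\cap[x_i]$ satisfies $(q(m_{i-1}),x)\notin O$. Otherwise a continuation could move to $x$ with memory $m_{i-1}$. By (1) it would go on to $(m_i,f(x,u_i))$, contradicting the exclusion. Thus $(m_{i-1},N_i)$ leaks, and Claim 1 excludes it. After $r$ such steps, $(m_0,N_1)$ is excluded, and hence so is $(m_0,B)$. This proves Claim 2.

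Now enumerate all $(m,B)$. Alternately exclude the next one and extend the history to a new occurrence of priority $p$. The limit is a run with largest recurring priority $p$, in which each basis ball lies in only finitely many sets $z_k+\mathcal W$. If $(z_k)$ had an accumulation point $z$, a basis ball with closure in $z+\mathcal W$ would lie in infinitely many of them. Hence (E) holds. ∎

### 5.3 Following an Escaping Run

**Lemma 5.4.** *In case (E), the conclusion of Theorem 5.1 holds.*

*Proof.* By Lemma 5.2(3), we may assume that the centers $z_k$ are distinct. They still tend to infinity, so $z_k\notin C$ for all $k\ge k_0$, for some $k_0\ge1$.

For $k\ge k_0$, choose pairwise disjoint balls $Z_k$ of radius at most $1$, centered at $z_k$ and disjoint from $C$. Make them so small that some neighborhood of $x_{k+1}$ lies in $z+\mathcal W$ for all $z\in Z_k$. This family is locally finite. Let $\chi_k:\mathbb R^n\to[0,1]$ be continuous, equal to $1$ near $z_k$, and zero outside $Z_k$.

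Shrink the balls $N_k$ of Lemma 5.2 so that, for $k\ge k_0$:

- $\chi_k=1$ on $f(N_k,u_k)$;
- $N_{k+1}\subseteq z+\mathcal W$ for all $z\in Z_k$;
- $\lambda(N_{k+1}\cap[x_{k+1}])\ge(1-2^{-k})\lambda(N_{k+1})$.

For $z\in Z_k$, put $b(z)=(1-2^{-k})\chi_k(z)$ and
$$K_z=(1-b(z))K^\circ_z+b(z)\,\mathrm{Unif}(N_{k+1}).$$
Elsewhere put $K_z=K_z^\circ$. This is a law, and it agrees with $K^\circ$ on $C$.

With positive probability, the $k$-th state lies in $N_k\cap[x_k]$ for $1\le k\le k_0$. Given this, it does so for all later $k$ with probability at least $\prod_{k\ge k_0}(1-2^{-k})^2>0$. On that event the memories are those of the run, so $\varphi$ fails. ∎

### 5.4 Forcing Recurrence in a Trap

In an unbounded trap, the process may drift away from priority $p$. The law has to steer it back without observing the memory. We achieve this by using the exact position of the center to record which steering plan is being executed.

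**Lemma 5.5 (Steering).** *Let $\mathcal T$ be a $p$-trap, $K$ a law, $C$ a compact set and $\varepsilon>0$. Let $\nu$ be a probability measure on $\mathcal T_C=\mathcal T\cap(M\times C)$. There is a law that agrees with $K$ on $C$ and under which, starting from $\nu$, priority $p$ occurs at a positive time with probability greater than $1-\varepsilon$.*

*Proof.* We build a discrete steering map, show that it succeeds almost surely, and approximate it by laws.

**Steering map.** We construct a partial map $g$ on $\mathbb R^n\setminus C$ through a sequence of finite extensions. Each $g(z)$ will be a typical point of $z+\mathcal W$. To *follow* $g$ is to choose the state $g(z)$ for as long as the current center $z$ lies in $\operatorname{dom}g$.

Let $s\in\mathcal T$ have its center outside $\operatorname{dom}g$. To *lay a run* from $s$, take a nonempty run $s,x_1,\dots,x_r,s_r$ that ends in priority $p$, and make it fresh for the current domain of $g$. Then set $g(z_i)=x_{i+1}$ for each $i<r$ with $z_i\notin C$, in increasing order of $i$.

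By freshness, these assignments do not conflict, and $f(g(z),u)$ can enter $\operatorname{dom}g$ only later than $z$. So while the domain is finite, following $g$ stops after finitely many steps, whatever the memory.

The *roots* are the points of a fixed countable dense set of typical points, together with all states $x_i$ of laid runs. We perform two kinds of task.

- *Task $(m,B)$*, for each memory $m$ and basis ball $B$ such that $B\subseteq z+\mathcal W$ for some $(m,z)\in\mathcal T_C$. Lay a run from such an $(m,z)$ whose first state is in $B$.
- *Task $(m,y)$*, for each memory $m$ and root $y$ such that $y\in z+\mathcal W$ for some $(m,z)\in\mathcal T$. Follow $g$ from $(m,z)\cdot y$ until it stops, and lay a run from there.

The required runs exist because $\mathcal T$ is a $p$-trap. Each task creates finitely many roots, so all tasks can be scheduled in one sequence. From now on $g$ denotes the resulting map, and $y_1,y_2,\dots$ lists the roots without repetition. The domain of $g$ is countable. By Task $(m,y)$, following $g$ from $(m,z)\cdot y$ reaches priority $p$ or a center in $C$ after finitely many steps.

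**Ideal process.** Let $\psi(w)=\operatorname{dist}(w,\mathbb R^n\setminus\mathcal W)$. Define a Borel kernel $K^*$ by three cases.

- If $z\in C$, let $K^*_z=K_z$.
- If $z\in\operatorname{dom}g$, let $K^*_z$ be the point mass at $g(z)$.
- Otherwise, let $K^*_z$ choose $y_i$ with probability proportional to $2^{-i}\psi(y_i-z)$.

Start this process in $\mathcal T_C$. It almost surely stays in $\mathcal T$. By nonsingularity, a step from a center in $C$ almost surely avoids $\operatorname{dom}g$. So whenever the process leaves $C$, it chooses a root and follows $g$ until it sees priority $p$ or returns to $C$. Almost surely, therefore, it sees $p$ or visits $\mathcal T_C$ infinitely often.

From each $(m,z)\in\mathcal T_C$, it sees $p$ at a positive time with positive probability. To prove this, take a basis ball $B\subseteq z+\mathcal W$ and the run of Task $(m,B)$, viewed as a run from $(m,z)$. We track this run within the balls $N_i$ of Lemma 5.2, with positive probability at each step:

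- At a center in $C$, the law $K$ can choose a typical point of $N_i\cap[x_i]$.
- Just after leaving $C$, the process can choose $x_i$ itself, which is a root.
- At later centers of the same excursion, the center is exactly $z_{i-1}$, and $g$ chooses $x_i$.

For $z\in C$, the probability of seeing $p$ at a positive time is the integral against $K_z$ of a bounded function that does not depend on $z$. It is thus continuous on the compact set $\mathcal T_C$ and has a positive minimum there. By Lévy's zero–one law, the ideal process sees $p$ almost surely.

**Approximation by laws.** Let $\Gamma\subseteq\operatorname{dom}g$ be finite. Let $a_t(s)$ be the $K^*$-probability, from $s$, that one of the first $t$ steps ends in priority $p$, and that every earlier step starting outside $C$ ends in $C\cup\Gamma$. By the previous part, we can fix $\Gamma$ so that $\int a_t\,d\nu>1-\varepsilon$ for some $t$.

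Choose positive radii $r_j\to0$ such that the closed $2r_j$-neighborhoods of $C$ and of the individual points of $\Gamma$ are pairwise disjoint. For $y\in\{y_1,\dots,y_j\}\cup g(\Gamma)$, choose a ball $N_j(y)\subseteq X$ centered at $y$, of radius below $1/j$, such that
$$|f(x,u)-f(y,u)|<r_j\qquad(x\in N_j(y),\ u\in\mathcal U).\tag{2}$$
For large $j$, we have $N_j(g(\zeta))\subseteq z+\mathcal W$ whenever $\zeta\in\Gamma$ and $|z-\zeta|\le2r_j$.

Let $\Lambda^j_z$ be the normalization of the measure
$$\tfrac1jK_z(dx)+\sum_{i\le j}2^{-i}\psi(x-z)\,\mathrm{Unif}(N_j(y_i))(dx).$$
Define $K^j_z$ to be

- $K_z$, within distance $r_j$ of $C$;
- $\frac1jK_z+(1-\frac1j)\mathrm{Unif}(N_j(g(\zeta)))$, within distance $r_j$ of $\zeta\in\Gamma$;
- $\Lambda^j_z$, at distance at least $2r_j$ from $C\cup\Gamma$.

In between, interpolate convexly with continuous weights. For large $j$, this is a law that agrees with $K$ on $C$.

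Let $a^j_t(s)$ be the $K^j$-probability that one of the first $t$ steps ends in priority $p$. We claim that
$$\liminf_j a^j_t(m,z^j)\ge a_t(m,z)\tag{3}$$
in each of two situations:

- (α) $z\in C\cup\Gamma$ and $|z^j-z|<r_j$;
- (β) $z^j=z\notin C\cup\operatorname{dom}g$.

We use induction on $t$. The case $t=0$ is trivial.

Suppose $z\in C$. Then $K^j_{z^j}=K_{z^j}\to K_z$ in total variation. For almost every next state, the next center avoids $\operatorname{dom}g$. So either the step ends in priority $p$, or the induction hypothesis applies there with a constant sequence. Fatou's lemma gives (3).

In the other cases $K^*_z$ is atomic, and each of its atoms $y$ is a density point of $[y]$. Under (β), we have $K^j_z=\Lambda^j_z$ for large $j$, and the normalizing constants converge to $\sum_i2^{-i}\psi(y_i-z)>0$. In either case,
$$\liminf_jK^j_{z^j}\bigl(N_j(y)\cap[y]\bigr)\ge K^*_z(\{y\}).$$
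A state in $N_j(y)\cap[y]$ gives the same next memory as $y$. By (2), its next center is within $r_j$ of the one given by $y$. The atom $y$ contributes to $a_t$ only if it leads to priority $p$ or into $C\cup\Gamma$. In the latter case (α) applies at $t-1$. It applies uniformly over $N_j(y)\cap[y]$, since it holds for every admissible sequence.

The balls around finitely many distinct atoms are eventually disjoint. Summing over them, and then taking the supremum over finite sets of atoms, proves (3).

Finally, (α) and Fatou's lemma give $\int a^j_t\,d\nu>1-\varepsilon$ for large $j$. ∎

*Proof of Theorem 5.1.* By Proposition 5.3 and Lemma 5.4, it remains to treat case (T).

Extend the run into $\mathcal T$ by one step. Every perturbation of the extended run also ends in $\mathcal T$, because $s\cdot x$ does not depend on the center of $s$. By Lemma 5.2(2), the event $s_{t_0}\in\mathcal T$ has positive probability under $K^\circ$ for some time $t_0$.

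We construct laws $K^{(i)}$, increasing compact sets $C_i\supseteq C$ and increasing times $t_i$. Let $H_i$ be the event that $s_{t_0}\in\mathcal T$, that $z_0,\dots,z_{t_i}\in C_i$, and that priority $p$ occurs at least $i$ times in $(t_0,t_i]$. We maintain that $H_i$ has probability greater than a fixed $\beta>0$ under $K^{(i)}$. This probability depends only on the law on $C_i$.

Start with $K^{(0)}=K^\circ$, a large $C_0$ and a small $\beta$. At step $i$, apply Lemma 5.5 to $K^{(i)}$, to $C_i$, and to the conditional distribution of $s_{t_i}$ given $H_i$. For small $\varepsilon$, the Markov property shows that the resulting law $K^{(i+1)}$ gives probability greater than $\beta$ to $H_i$ followed by a further occurrence of $p$. Choose $t_{i+1}$ and $C_{i+1}$ large enough to retain the strict inequality, and let $C_{i+1}$ contain the ball of radius $i+1$ about the origin.

The laws are eventually constant on each bounded set. Their limit $K$ is therefore a law, and it agrees with $K^{(i)}$ on $C_i$. Under $K$, each $H_i$ has probability greater than $\beta$. So with probability at least $\beta$, the process enters $\mathcal T$ and sees $p$ infinitely often. After entering $\mathcal T$, it almost surely sees no larger priority. Since $p$ is odd, $\varphi$ fails with probability at least $\beta$. ∎

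### 5.5 Proof of the Main Theorem

*Proof of Theorem 3.1.* For (a)⇒(b), take the memoryless strategy of Theorem 4.1. It has finite memory $Q$. We repeat the soundness argument of [1] for an arbitrary law $K$.

Almost surely, the trajectory is a play of the game. For a basis ball $B$, the function $z\mapsto K_z(B)$ is continuous and positive on the compact set $E_B$. So whenever $(q,B)$ is enabled, it is served with conditional probability bounded away from zero. By the conditional Borel–Cantelli lemma and the countability of the basis, the play is almost surely fair. Hence it almost surely satisfies $\varphi$.

The implication (b)⇒(c) is immediate, and (c)⇒(a) is the contrapositive of Theorem 5.1. ∎

## 6 Conclusion

For piecewise continuous, nonsingular systems with finitely many inputs and bounded convex additive noise, topological fairness has an exact probabilistic meaning once null boundary moves are removed. Its winning domain for an $\omega$-regular objective consists of the states from which one deterministic finite-memory controller is almost surely correct under every continuous law with the given support. Within this class, no fairness assumption that is sound for all these laws certifies more states. Certifying more requires information about the noise outside every bounded region, such as a drift condition.

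Two questions remain open here. The first is whether the finite-memory restriction can be removed for reach-avoid objectives; Example 3.5 shows that it cannot be removed in general. The second is for which classes of systems derivations in the three rules can be found algorithmically.
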